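# Convergence of Off-Belief Learning at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-belief learning (OBL) builds a hierarchy of policies for a Dec-POMDP, in which each level responds, through a softmax at temperature $T$, to the beliefs induced by the level below. Hu et al. (2021) showed that a level loses at most $O(T)$ in return, and that the hierarchy yields an $O(T)$-equilibrium *if* it converges. We prove that, in every finite turn-based Dec-POMDP, the zero-temperature limit of the unmodified hierarchy stops after finitely many levels at an exact sequential equilibrium. The worst-case number of levels is $2^{\Theta(N)}$ for a game tree of size $N$. At small positive temperature, both error terms improve to $e^{-c/T}$, with $c$ depending on the game, up to a depth of order $1/(T\log(1/T))$. For almost every return function, also within any symmetry class, these bounds have no depth limit and the hierarchy converges at fixed $T$. A counterexample shows that "almost every" cannot be replaced by "every". A clipped softmax removes this restriction and lets independent inexact runs agree at all depths.

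## 1 Introduction

Agents that have never trained together can coordinate if each derives the same policy from the rules of the game. Off-belief learning (Hu et al., 2021) is designed for this purpose. Level $k$ of the OBL hierarchy interprets past actions as coming from level $k-1$, and plans on the assumption that future actions come from level $k$. Every level is uniquely determined. However, the existing equilibrium guarantee assumes that the levels converge.

The obstacle to proving convergence is behavior off the path of play. Consider a hint in Hanabi that the current level almost never gives. The next level must still interpret it, and does so by comparing the tiny probabilities with which different hands would have prompted it. This interpretation changes the reply to the hint. The reply changes the value of the hint for each hand, and hence the tiny probabilities themselves. At low temperature this process is invisible in the return, yet it may eventually make the hint profitable. Monotonicity of the return therefore does not show that the hierarchy settles.

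This paper asks whether such reinterpretation can go on forever. In the zero-temperature limit it cannot. We describe that limit exactly, in terms of costs attached to mistakes. We then exclude cycles using a potential built from the cheapest trajectories whose cost changes.

Theorem 1 is the resulting unconditional guarantee. It strengthens the improvement and equilibrium theorems of Hu et al. without changing their algorithm. Theorems 2 and 3 give convergence at a fixed temperature and a robust form of their uniqueness theorem. Sections 5 and 6 show that the restrictions in these results are necessary.

## 2 Related Work

The closest work is Hu et al. (2021). They prove that each OBL level is unique, bound the loss in return by a multiple of $T$, and show that a fixed point, if reached, is an approximate subgame-perfect equilibrium. We reuse their comparison of returns one time step at a time. We know of no earlier theorem showing that the hierarchy reaches an equilibrium.

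OBL resembles local search for Dec-POMDPs, such as JESP (Nair et al., 2003). Sinha et al. (2026) use the same backward order of updates as OBL, and establish monotone improvement and, for greedy updates with fixed tie-breaking, finite termination. Their argument uses the return, which does not constrain histories of probability zero. Anagnostides et al. (2025) do control such histories: they place pure perfect equilibria of extensive-form potential games in PLS by working in a symbolically perturbed game. Finite procedures for finding refined equilibria are thus known. Their trembles are fixed in advance, so the perturbed payoff is a potential. OBL recomputes its trembles from its own action values at every level, and that argument does not apply.

The fixed points of OBL are the logit agent quantal response equilibria of McKelvey and Palfrey (1998), who show that their zero-temperature limits are sequential equilibria. Their result does not say whether an iteration finds them. Contraction of logit responses near a strict equilibrium is also known (e.g., Vojnovic, 2026). Our contraction argument must additionally handle off-path beliefs, whose sensitivity grows like $1/T$. The Rational Speech Acts recursion can be analyzed as alternating maximization (Zaslavsky et al., 2020), whereas OBL can oscillate even in a two-step signaling game (Section 5).

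Measuring a mistake by its exponential cost is standard in stochastic stability (Young, 1993; Alós-Ferrer and Netzer, 2010). The use of symmetries in zero-shot coordination comes from Other-Play (Hu et al., 2020). Our lower bound on depth embeds a Max-Cut construction of Michel and Scott (2024).

## 3 Background

**Dec-POMDPs.** We consider finite turn-based Dec-POMDPs with at most $H$ steps. A trajectory is $\tau=(s_1,a_1,\dots,s_t)$, and $p(\tau)$ is the product of its initial and transition probabilities. We keep only trajectories with $p(\tau)>0$. A terminal trajectory $z$ has common return $r(z)$.

The nonterminal trajectories are partitioned into action-observation histories (AOHs) $h$ of the acting player. Each has a time $t(h)\le H$ and a set of legal actions. Players remember their own earlier AOHs and actions. The actions of others may be public or hidden. We write $(h,a)\prec\tau$ if $\tau$ has taken action $a$ at $h$. The size $N$ is the number of pairs consisting of a nonterminal trajectory and a legal action.

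For a joint policy $\pi$, let $J(\pi)$ be its expected return. Let $V^\pi(\tau)$ be the expected total return when $\pi$ is played from $\tau$, and $V^\pi(\tau,a)$ the same with first action $a$. The belief $\mathcal B_\pi(\cdot|h)$ is the distribution on $h$ proportional to
$$P_\pi(\tau)=p(\tau)\prod_{(h',a)\prec\tau}\pi(a|h').$$
The norm $\|\cdot\|$ is the largest absolute entry.

**Off-belief learning.** Fix any policy $\pi_0$, with beliefs $\mathcal B_0$. At AOHs that $\pi_0$ does not reach, fix $\mathcal B_0$ arbitrarily as part of the input. Put $\pi_0^T=\pi_0$ and $\mathcal B^T_0=\mathcal B_0$. For $k\ge1$,
$$Q_k^T(a|h)=\sum_{\tau\in h}\mathcal B^T_{k-1}(\tau|h)V^{\pi_k^T}(\tau,a),\qquad \pi_k^T(a|h)\propto e^{Q_k^T(a|h)/T},\qquad \mathcal B_k^T=\mathcal B_{\pi_k^T}. \tag{1}$$
Each level is computed backward in time. Including past rewards in $V$ shifts all values at an AOH equally and does not affect the policy.

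**Sequential equilibrium.** A pair $(\pi,\mathcal B)$ is *$\epsilon$-rational* if, for every player $i$, every AOH $h$ of $i$, and every policy $\sigma^i$,
$$\sum_{\tau\in h}\mathcal B(\tau|h)\big[V^{\sigma^i,\pi^{-i}}(\tau)-V^\pi(\tau)\big]\le\epsilon. \tag{2}$$
A fully mixed $\pi$ is an *$\epsilon$-sequential equilibrium* if $(\pi,\mathcal B_\pi)$ is $\epsilon$-rational. This implies $\epsilon$-subgame perfection. A *sequential equilibrium* is a $0$-rational pair that is a limit of pairs $(\pi,\mathcal B_\pi)$ with $\pi$ fully mixed (Kreps and Wilson, 1982).

## 4 Off-Belief Learning at Low Temperature

We first describe the limit of (1), then state what it implies at positive temperature. Throughout, the constants $c,T_0>0$ may depend on the game and on $(\pi_0,\mathcal B_0)$.

### 4.1 The Zero-Temperature Operator

A softmax plays an action that loses $g$ with probability of order $e^{-g/T}$. To follow beliefs as $T\to0$, we must keep track of these losses.

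A *cost table* consists of numbers $g(h,a)\ge0$ such that every set $S_g(h)=\{a:g(h,a)=0\}$ is nonempty. Define the cost and weight of a trajectory by
$$C_g(\tau)=\sum_{(h,a)\prec\tau}g(h,a),\qquad w_g(\tau)=p(\tau)\prod_{(h,a)\prec\tau}\frac1{|S_g(h)|}.$$
Let $C_g(h)=\min_{\tau\in h}C_g(\tau)$, and let $M_g(h)$ be the set of minimizers. The policy $\bar\pi_g(\cdot|h)$ is uniform on $S_g(h)$. The belief $\bar{\mathcal B}_g(\cdot|h)$ is proportional to $w_g$ on $M_g(h)$ and zero elsewhere. It explains an unexpected observation by the cheapest combination of mistakes, and agrees with Bayes' rule wherever $\bar\pi_g$ reaches $h$.

Starting from $(\bar\pi_0,\bar{\mathcal B}_0)=(\pi_0,\mathcal B_0)$, define backward in time
$$\bar Q_k(a|h)=\sum_{\tau\in h}\bar{\mathcal B}_{k-1}(\tau|h)V^{\bar\pi_k}(\tau,a),\qquad g_k(h,a)=\max_b\bar Q_k(b|h)-\bar Q_k(a|h), \tag{3}$$
where $\bar\pi_k=\bar\pi_{g_k}$ and $\bar{\mathcal B}_k=\bar{\mathcal B}_{g_k}$.

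### 4.2 Properties of the Hierarchy

**Theorem 1.** *For every game and every $\pi_0$:*

*(a) For each $k\ge1$, $(\pi_k^T,\mathcal B_k^T)\to(\bar\pi_k,\bar{\mathcal B}_k)$ as $T\to0$, and $J(\bar\pi_k)\ge J(\bar\pi_{k-1})$.*

*(b) There is $K\le4^N+1$ such that $g_k=g_K$ for all $k\ge K$. The final pair $(\pi_*,\mathcal B_*)=(\bar\pi_K,\bar{\mathcal B}_K)$ is a sequential equilibrium.*

*(c) There are $c,T_0>0$ such that, for $T<T_0$ and $1\le k\le c/(T\log(1/T))$,*
$$\|\pi_k^T-\bar\pi_k\|+\|\mathcal B_k^T-\bar{\mathcal B}_k\|\le e^{-c/T},\qquad J(\pi_k^T)\ge J(\pi_{k-1}^T)-e^{-c/T}.$$
*If also $k\ge K$, then $\pi_k^T$ is an $e^{-c/T}$-sequential equilibrium.*

All proofs are in Appendix A unless given in place. Theorem 1 assumes nothing about ties, and $K$ does not depend on the temperature. A fixed number of OBL levels therefore achieves any desired equilibrium accuracy $\epsilon$, with $T$ of order $1/\log(1/\epsilon)$.

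### 4.3 Iteration at a Fixed Temperature

Beyond the depth in Theorem 1(c), exponentially small differences between tied actions may be amplified. This cannot happen when a symmetry forces the tie.

A *relabeling* permutes trajectories, AOHs and pairs $(h,a)$ compatibly, preserving the tree, times, $p$, the relation $\prec$ and $\mathcal B_0$. A *symmetry* is a relabeling that also preserves $r$. We say that *the ties of $\pi_*$ are symmetric* if, whenever $\pi_*(\cdot|h)$ supports both $a$ and $b$, some symmetry maps $(h,a)$ to $(h,b)$. This holds in particular when $\pi_*$ is deterministic.

**Theorem 2.** *Suppose the ties of $\pi_*$ are symmetric. There are $c,T_0>0$ such that, for every $T<T_0$, Theorem 1(c) holds with no upper limit on $k$, and $\pi_k^T$ converges to a fixed point $\pi_\infty^T$ with*
$$\|\pi_k^T-\pi_\infty^T\|\le e^{-c(k-K+1)/T}\qquad(k\ge K).$$
*For any group $\Gamma$ of relabelings, including the trivial group, the hypothesis holds for all $\Gamma$-invariant return functions outside a finite union of proper linear subspaces.*

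### 4.4 Clipped OBL and Zero-Shot Coordination

To cover every game, it suffices to ignore value differences smaller than $T$. *Clipped OBL* replaces the softmax in (1) by
$$\pi(a|h)\propto\exp\Big(-\psi\Big(\frac{\max_bQ(b|h)-Q(a|h)}T\Big)\Big),\qquad \psi(x)=\min\{x,\,2\max(x-1,0)\}. \tag{4}$$
Ordinary OBL is the case $\psi(x)=x$. Each level of clipped OBL is still unique and depends continuously on the returns.

**Theorem 3.** *For every game and every $\pi_0$, clipped OBL satisfies the bounds and the convergence statement of Theorem 2, with no hypothesis on ties. Moreover, suppose $T<T_0$ and every action value at every level is computed with an arbitrary error of at most $cT^{H+1}$. Then the resulting policies satisfy $\|\pi_k-\bar\pi_k\|\le e^{-c/T}$ for all $k$.*

**Corollary 1.** *Let $T<T_0$. Suppose each player independently runs clipped OBL from $\pi_0$, at its own temperature in $(0,T]$ and within the corresponding error tolerance, and stops at any level $k\ge K$. Then the players' combined policy is within $e^{-c/T}$ of $\pi_*$.*

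*Proof.* Apply Theorem 3 to each player's part of the policy. ∎

The coordination guarantee of Hu et al. requires exact computation and a common level and temperature. Here the tolerance for error does not shrink with depth.

## 5 Toy Environments

Two small examples show why $c$ and $T_0$ must depend on the game.

**The best bound that is uniform over games.** Let $\omega_A\geq 0$ solve $\omega e^\omega=(A-1)/e$.

**Proposition 1.** *With at most $A$ actions per AOH, $J(\pi_1^T)\ge J(\pi_0)-HT\omega_A$. For all $H,A,T$, some single-agent game attains equality.*

Hu et al. state this bound with $1/e$ in place of $\omega_A$. Since $\omega_2\approx0.278$ and $\omega_3\approx0.463$, their constant needs correction when $A\ge3$.

**An oscillating signaling game.** Alice privately learns whether a prize is large (probability $0.01$) or small. If it is large, she must continue. If it is small, she may continue or stop for a return of $5$. When she continues, Bob chooses one of $10^4+1$ actions without seeing the prize. One fixed action returns $36$ for a large prize and $6$ for a small one. The others return $0$.

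Let $\mu$ be the probability that Alice continues with a small prize, and let $\operatorname{sig}(x)=1/(1+e^{-x})$. One level at inverse temperature $\alpha$ gives
$$Q=6+\frac{30}{1+99\mu},\qquad \nu=\frac{e^{\alpha Q}}{e^{\alpha Q}+10^4},\qquad \mu'=\operatorname{sig}\big(\alpha(6\nu-5)\big).$$
Take $\alpha\in[0.99,1.01]$. If $\mu\ge0.4$, then $\alpha Q\le6.81$ and $\nu<0.1$. If $\mu\le0.03$, then $\alpha Q\ge13.4$ and $\nu>0.9$. Hence
$$\mu\ge0.4\ \Rightarrow\ \mu'\le0.03,\qquad\qquad \mu\le0.03\ \Rightarrow\ \mu'\ge0.5. \tag{5}$$
From the uniform policy, OBL at $T=1$ oscillates forever. Scaling the returns gives the same behavior at any prescribed temperature.

## 6 Hard Environments

**Depth.** The exponential bound on $K$ is optimal up to the constant in the exponent.

**Theorem 4.** *For every $n$ there is a two-player, two-step game with public actions and $N=O(n)$ in which, starting from the uniform policy, $\bar\pi_k\ne\pi_*$ for all $k<3^n$.*

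**Ties.** The example of Section 5 changes with $T$. The next result uses a single game. It shows that the depth limit in Theorem 1(c) has the right order, and that the hypothesis of Theorem 2 cannot be dropped.

**Theorem 5.** *There is a game with hidden actions in which, starting from the uniform policy:*

*(a) for all small $T$ and all $k\ge2+1/(4T\log(1/T))$, we have $\|\pi_k^T-\bar\pi_k\|\ge0.45$;*

*(b) there are arbitrarily small $T$ for which $\pi_k^T$ does not converge as $k\to\infty$.*

## 7 Conclusion and Future Work

The zero-temperature OBL hierarchy always ends at a sequential equilibrium. At a small fixed temperature, ordinary OBL converges for almost every return function, and clipped OBL converges for all of them. These results concern equilibrium and agreement between runs. They do not say that the equilibrium maximizes the return.

The temperatures in Theorem 5(b) are specially chosen. We leave open whether, in every game, ordinary OBL converges for a set of temperatures of density one at zero. It would also be useful to identify games in which $K$ is small.

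## References

- Alós-Ferrer, C. and Netzer, N. (2010). The logit-response dynamics. *Games and Economic Behavior* 68.
- Anagnostides, I., Balcan, M.-F., Fragkia, K., Sandholm, T., Tewolde, E. and Zhang, B. H. (2025). The complexity of equilibrium refinements in potential games. arXiv:2511.03968.
- Hendon, E., Jacobsen, H. J. and Sloth, B. (1996). The one-shot-deviation principle for sequential rationality. *Games and Economic Behavior* 12.
- Hu, H., Lerer, A., Peysakhovich, A. and Foerster, J. (2020). "Other-Play" for zero-shot coordination. *ICML*.
- Hu, H., Lerer, A., Cui, B., Wu, D., Pineda, L., Brown, N. and Foerster, J. (2021). Off-belief learning. *ICML*. arXiv:2103.04000.
- Kreps, D. and Wilson, R. (1982). Sequential equilibria. *Econometrica* 50.
- Li, H. and Huh, W. T. (2011). Pricing multiple products with the multinomial logit and nested logit models. *Manufacturing & Service Operations Management* 13.
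- McKelvey, R. and Palfrey, T. (1998). Quantal response equilibria for extensive form games. *Experimental Economics* 1.
- Michel, L. and Scott, A. (2024). Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.
- Nair, R., Tambe, M., Yokoo, M., Pynadath, D. and Marsella, S. (2003). Taming decentralized POMDPs. *IJCAI*.
- Sinha, A., Geist, M. and Mahajan, A. (2026). Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495.
- Vojnovic, M. (2026). Aggregation rules induced by KL-regularised preference dynamics on networks. arXiv:2611.30941.
- Young, H. P. (1993). The evolution of conventions. *Econometrica* 61.
- Zaslavsky, N., Hu, J. and Levy, R. (2020). A rate-distortion view of human pragmatic reasoning. arXiv:2005.06641.

## Appendix A: Proofs of Theorems

We begin with four lemmas. The first is the main step.

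### A.1 Lemmas

For a cost table $g$, put $\bar Q_g(a|h)=\sum_{\tau\in h}\bar{\mathcal B}_g(\tau|h)V^{\bar\pi_g}(\tau,a)$. A *refresh at $h$* replaces the row $g(h,\cdot)$ by $\max_b\bar Q_g(b|h)-\bar Q_g(\cdot|h)$.

The costs and weights of trajectories in $h$ depend only on earlier rows, and $V^{\bar\pi_g}(\tau,a)$ depends only on later rows. So a refresh at $h$ leaves $C_g(h)$, $M_g(h)$ and $\bar Q_g(\cdot|h)$ unchanged. For the same reason, refreshing all AOHs in order of decreasing time turns $g_k$ into $g_{k+1}$.

**Lemma 1.** *If a finite sequence of refreshes returns to its initial table, then all tables in the sequence are equal.*

*Proof.* Suppose otherwise. Below, "constant" means the same in all tables of the sequence. Call a trajectory *moving* if its cost is not constant. Every table entry is a difference of two trajectory costs, so a moving trajectory exists. Let $\lambda$ be the least cost that any moving trajectory has in any table. A trajectory with cost below $\lambda$ in one table then has constant cost.

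*Step 1: what is constant.* Call $h$ *low* if $C_g(h)<\lambda$ in some table. For low $h$, both $C(h)$ and $M(h)$ are constant. So is $S(h)$, because $a\in S_g(h)$ exactly when extending a member of $M(h)$ by $a$ gives cost $C(h)<\lambda$.

Every AOH along a trajectory of cost below $\lambda$ is low, so such a trajectory has constant weight. Thus the belief at a low $h$ is constant. If we start in $M(h)$, take $a\in S(h)$ and follow $\bar\pi_g$, we meet only low AOHs. Hence $\bar Q_g(a|h)$ is constant for every $a\in S(h)$.

*Step 2: gates.* Call $(h,a)$ a *gate* if $h$ is low and $g(h,a)$ is not constant. Extending a member of $M(h)$ by $a$ then gives a moving trajectory. So in every table
$$g(h,a)\ge\ell(h):=\lambda-C(h)>0.$$
Call the gate *open* in $g$ if equality holds. Gates always have positive cost, and any trajectory that has used a gate has cost at least $\lambda$.

An AOH $h$ with a gate is refreshed at some step. At that step $S(h)$ is the set of maximizers of $\bar Q_g(\cdot|h)$. The constants $\bar Q_g(a|h)$, $a\in S(h)$, therefore have a common value $v(h)$, and $v(h)$ is the maximum at every refresh of $h$. Put $b(h)=v(h)-\ell(h)$. For every refresh $g\to g'$ at $h$ and every gate $(h,a)$,
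$$\bar Q_g(a|h)-b(h)=\ell(h)-g'(h,a)\le0, \tag{6}$$
with equality exactly when the gate is open in $g'$.

*Step 3: the potential.* Let $b(\tau)$ be the sum of $b(h)$ over the gates $(h,a)\prec\tau$. This number does not depend on the table. Let $Z_g$ be the set of terminal trajectories with $C_g(z)=\lambda$, and define
$$\Phi(g)=\sum_{z\in Z_g}w_g(z)\big(r(z)-b(z)\big).$$
We claim that each refresh $g\to g'$ in the sequence satisfies $\Phi(g')\ge\Phi(g)$, with equality only if $Z_g\subseteq Z_{g'}$. Let the refresh be at $h$, and put $W=\sum_{\tau\in M_g(h)}w_g(\tau)>0$. Only trajectories passing through $h$ are affected.

*Case $C_g(h)>\lambda$.* No member of $Z_g$ or $Z_{g'}$ passes through $h$, so neither $Z$ nor $\Phi$ changes.

*Case $C_g(h)=\lambda$.* The members of $Z_g$ through $h$ are exactly the terminal extensions of members of $M_g(h)$ by zero-cost actions. None of these actions is a gate. Their total contribution to $\Phi(g)$ is
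$$\frac W{|S_g(h)|}\sum_{a\in S_g(h)}\bar Q_g(a|h)-\sum_{\tau\in M_g(h)}w_g(\tau)b(\tau).$$
The refresh replaces the average of $\bar Q_g(\cdot|h)$ over $S_g(h)$ by its maximum. So $\Phi$ does not decrease. Equality forces $S_g(h)\subseteq S_{g'}(h)$, and hence $Z_g\subseteq Z_{g'}$.

*Case $C_g(h)<\lambda$.* Since $S(h)$ is constant, no weight changes, and the only entries that change are gates. Fix a gate $(h,a)$. If it is not open in $g$, no member of $Z_g$ uses it. If it is open, the members using it are exactly those that pass through $M(h)$, take $a$, and then use only zero-cost actions. They use no earlier gate, since their cost at $h$ is below $\lambda$, and no later gate, since gates have positive cost. Their contribution is therefore
$$\frac W{|S(h)|}\big(\bar Q_g(a|h)-b(h)\big).$$
The same description applies to $g'$. By (6), the gate contributes at most zero before the refresh, and exactly zero afterwards whether or not it is then open. So $\Phi$ does not decrease. Equality forces every open gate to remain open, and hence $Z_g\subseteq Z_{g'}$. This proves the claim.

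*Step 4: contradiction.* The sequence returns to its start, so $\Phi$ is constant. The sets $Z_g$ are then nested around a cycle, so they are constant too.

Choose a moving $\tau$ and a table $g$ with $C_g(\tau)=\lambda$. Extend $\tau$ by zero-cost actions to some $z\in Z_g$. In every table $g'$ we have $\lambda\le C_{g'}(\tau)\le C_{g'}(z)=\lambda$. So $\tau$ is not moving, a contradiction. ∎

The next two lemmas apply to both choices of $\psi$. For a table $q$ of action values, let $\pi[q]$ be the policy given by (4). Write $|q|_t$, $|q|_{<t}$ and $|q|_{>t}$ for the largest absolute entry at the indicated times, or $0$ if there is none.

The pair $(\bar\pi_g,\bar{\mathcal B}_g)$ is determined by the sets $S_g(h)$ and $M_g(h)$, so it takes at most $4^N$ values. As $\bar{\mathcal B}_k$ determines $g_{k+1}$, only finitely many tables $g_k$ occur. Choose $\Delta\in(0,1]$ no larger than any nonzero number of the form $g_k(h,a)$ or $C_{g_k}(\tau)-C_{g_k}(h)$ with $\tau\in h$. Assume $T\le\Delta/3$, and put
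$$\rho=e^{-\Delta/T}.$$
Call a row $q(\cdot|h)$ *$k$-locked* if it is within $T/2$ of $\bar Q_k(\cdot|h)$ and $\pi[q](\cdot|h)$ gives equal probability to all actions in $S_{g_k}(h)$.

**Lemma 2.** *There is $L\ge1$, depending only on the game, such that for every $k\ge1$ and every AOH $h$ at time $t$:*

*(i) At $h$, the policies $\pi[q]$ and $\pi[q']$ differ by at most $\frac LT|q-q'|_t$, and their beliefs differ by at most $\frac LT|q-q'|_{<t}$.*

*(ii) $\|\pi[\bar Q_k]-\bar\pi_k\|\le L\rho$ and $\|\mathcal B_{\pi[\bar Q_k]}-\bar{\mathcal B}_k\|\le L\rho$.*

*(iii) If the rows of $q$ and $q'$ at $h$ are $k$-locked, then at $h$ the policy $\pi[q]$ is within $L\rho$ of $\bar\pi_k$ and within $\frac{L\rho}T|q-q'|_t$ of $\pi[q']$.*

*Proof.* If the logarithms of positive weights change by at most $x$, the logarithms of the normalized weights change by at most $2x$. Since $\psi$ is 2-Lipschitz, log-probabilities at $h$ change by at most $8|q-q'|_t/T$. Log-beliefs therefore change by at most $16H|q-q'|_{<t}/T$. Part (i) follows from
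$$|u-v|\le\max(u,v)\,|\log u-\log v|. \tag{7}$$

For (ii), use $\psi(0)=0$ and $\psi(x)=x$ for $x\ge2$. With $g=g_k$,
$$\pi[\bar Q_k](a|h)=|S_g(h)|^{-1}e^{-g(h,a)/T}(1+O(\rho)).$$
So $\tau$ has probability $w_g(\tau)e^{-C_g(\tau)/T}(1+O(\rho))$. The weights lie between $N^{-H}\min p$ and $1$, and trajectories of $h$ outside $M_g(h)$ cost at least $C_g(h)+\Delta$. Normalizing proves (ii).

For (iii), an action outside $S_{g_k}(h)$ falls short of the best value by at least $\Delta-T\ge2T$. The normalizer in (4) is at least $1$, so the action has probability at most $e\rho$. By (7), both bounds hold for such actions. The other actions share the remaining probability equally, so the bounds hold for them too. ∎

A *run with error $\eta$* is a sequence of tables $Q_k$, with $\pi_k=\pi[Q_k]$ and $\mathcal B_k=\mathcal B_{\pi_k}$, in which $Q_k(a|h)$ is within $\eta$ of $\sum_\tau\mathcal B_{k-1}(\tau|h)V^{\pi_k}(\tau,a)$. Put $D_k=Q_k-\bar Q_k$ and $D_0=0$.

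**Lemma 3.** *After enlarging $L$, every run with error $\eta$ satisfies*
$$|D_k|_t\le\eta+L\rho+\tfrac LT|D_{k-1}|_{<t}+\tfrac LT|D_k|_{>t}. \tag{8}$$
*The last term can be omitted if all rows of $Q_k$ after time $t$ are $k$-locked. If $\eta=0$, then with $\Lambda=3L/T$,*
$$\|D_k\|\le\Lambda^{kH}\rho. \tag{9}$$

*Proof.* An action value at $h$ is a polynomial, and hence Lipschitz, function of the belief at $h$ and the policy at later times. By Lemma 2(i) and (ii), the belief $\mathcal B_{k-1}(\cdot|h)$ is within $L\rho+\frac LT|D_{k-1}|_{<t}$ of $\bar{\mathcal B}_{k-1}(\cdot|h)$. For $k=1$ they are equal. Likewise, the later rows of $\pi_k$ are within $L\rho+\frac LT|D_k|_{>t}$ of $\bar\pi_k$. By Lemma 2(iii), they are within $L\rho$ if locked. This proves (8) and its variant.

For (9), take the pairs $(k,t)$ in the order in which they are computed. If all earlier errors are at most $\theta$, where $\theta\ge\rho$, then (8) bounds the next by $\Lambda\theta$. ∎

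The last lemma is a quantitative form of the one-shot deviation principle (Hendon et al., 1996).

**Lemma 4.** *Let $\pi$ be fully mixed and put $Q^\pi(a|h)=\sum_\tau\mathcal B_\pi(\tau|h)V^\pi(\tau,a)$. If $\max_aQ^\pi(a|h)-\sum_a\pi(a|h)Q^\pi(a|h)\le\delta$ at every $h$, then $\pi$ is an $H\delta$-sequential equilibrium.*

*Proof.* Draw $\tau\sim\mathcal B_\pi(\cdot|h)$ and play $(\sigma^i,\pi^{-i})$. By telescoping, the left side of (2) is the expected sum of $V^\pi(\tau',a')-V^\pi(\tau')$ over the turns of player $i$. Condition on the AOH $h'$ and action $a'$ at such a turn. By perfect recall, every trajectory of $h'$ passes through $h$, and player $i$'s own action probabilities are the same on all of them. So $\tau'$ has law $\mathcal B_\pi(\cdot|h')$, and the term has conditional mean at most $\delta$. There are at most $H$ turns. ∎

### A.2 Proof of Theorem 1 and Proposition 1

**Approximation.** If $k\le\Delta/(2HT\log\Lambda)$, then (9) gives $\|D_k\|\le\sqrt\rho$. By Lemma 2,
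$$\|\pi_k^T-\bar\pi_k\|+\|\mathcal B_k^T-\bar{\mathcal B}_k\|\le4L\sqrt\rho/T. \tag{10}$$
This proves the limits in (a) and, for suitable $c$ and $T_0$, the first bound in (c).

**Improvement.** Let $\pi^{(t)}$ follow $\bar\pi_{k-1}$ before time $t$ and $\bar\pi_k$ from time $t$ on. Since $\bar{\mathcal B}_{k-1}$ obeys Bayes' rule at reached AOHs,
$$J(\pi^{(t)})-J(\pi^{(t+1)})=\sum_{t(h)=t}P_{\bar\pi_{k-1}}(h)\sum_a\big(\bar\pi_k(a|h)-\bar\pi_{k-1}(a|h)\big)\bar Q_k(a|h). \tag{11}$$
Each inner sum is nonnegative. Summing over $t$ completes (a). As $J$ is Lipschitz, (10) gives the second bound in (c).

**Termination.** The tables $g_2,\dots,g_{4^N+2}$ take at most $4^N$ values. So $g_K=g_{K'}$ for some $K<K'\le4^N+2$. Lemma 1 gives $g_{K+1}=g_K$, and hence $g_k=g_K$ for all $k\ge K$.

**Equilibrium.** As $T\to0$, the fully mixed policies $\pi_K^T$ and their beliefs tend to $(\pi_*,\mathcal B_*)$. Thus $Q^{\pi_K^T}\to\bar Q_{K+1}$. The policy $\pi_*=\bar\pi_{K+1}$ is supported on the maximizers of $\bar Q_{K+1}$, so Lemma 4 applies with $\delta\to0$. Passing to the limit in (2) proves (b).

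The left side of (2) is Lipschitz in $(\pi,\mathcal B)$, uniformly in $\sigma^i$. So (10) and (b) give the last statement of (c). ∎

**Proof of Proposition 1.** The calculation is familiar from logit pricing (Li and Huh, 2011). At one AOH, let $Tx_a$ be the amount by which action $a$ falls short of the best value, and put $\omega=\omega_A$. Some $x_a$ is zero, and $(x-\omega)e^{-x}\le e^{-1-\omega}$ for all $x$. Hence
$$\sum_a(x_a-\omega)e^{-x_a}\le-\omega+(A-1)e^{-1-\omega}=0.$$
So the softmax loses at most $T\omega$. Identity (11), applied to $\pi_0$, $\pi_1^T$ and $Q_1^T$, gives the bound.

For equality, take $H$ independent decisions, each with one reward $0$ and $A-1$ rewards $-T(1+\omega)$. Let $\pi_0$ be optimal. ∎

### A.3 Proof of Theorems 2 and 3

**Rows close to the limit are locked.** For clipped OBL, suppose a row is within $T/2$ of $\bar Q_k(\cdot|h)$. Every action in $S_{g_k}(h)$ is then within $T$ of the best value, and has weight $1$ in (4). So the row is $k$-locked.

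For ordinary OBL, induction through (1) shows that every $Q_k^T$ is invariant under every symmetry. If the ties of $\pi_*$ are symmetric, all actions in $S_{g_K}(h)$ have exactly equal values. So for $k\ge K$, a row of $Q_k^T$ within $T/2$ of $\bar Q_k$ is again $k$-locked.

**Errors stay small.** Suppose $\theta\ge\max(\rho,\eta)$ and $\theta\Lambda^H\le T/2$. Consider the bound
$$|D_k|_t\le\theta\Lambda^t\quad\text{for all }t. \tag{12}$$
We show that it passes from level $k-1$ to level $k$ whenever the preceding observation applies at level $k$. Use backward induction on $t$. The rows after time $t$ satisfy (12), so they are locked. Lemma 3 gives
$$|D_k|_t\le\eta+L\rho+\tfrac LT\theta\Lambda^{t-1}\le2L\theta+\tfrac13\theta\Lambda^t\le\theta\Lambda^t.$$

For an inexact clipped run, start at $k=0$ with $\theta=\max(\rho,\eta)$. The condition on $\theta$ holds for small $T$ if $\eta\le T^{H+1}/(2(3L)^H)$. All rows at all levels are then locked, and Lemma 2(iii) gives $\|\pi_k-\bar\pi_k\|\le L\rho$. This proves the second assertion of Theorem 3.

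For an exact run in either theorem, start at $k=K$ with $\theta=\Lambda^{KH}\rho$, as (9) permits. For small $T$ we obtain $\|D_k\|\le\Lambda^{(K+1)H}\rho\le\sqrt\rho$ for every $k$. Thus (10), and with it all of Theorem 1(c), holds without a depth limit.

**Convergence.** For an exact run, put $U_k=Q_{k+1}-Q_k$. For $k\ge K+1$, all rows of $Q_k$ and $Q_{k+1}$ are $(K+1)$-locked. By Lemma 2(i) and (iii), for a constant $L'$ depending only on the game,
$$|U_k|_t\le\frac{L'}T|U_{k-1}|_{<t}+\frac{L'\rho}T|U_k|_{>t}.$$
The large coefficient acts only forward in time, which suggests the norm $\|U\|_*=\max_t\rho^{t/H}|U|_t$. Two times differ by at most $H-1$, so with $\gamma=L'\rho^{1/H}/T$,
$$\|U_k\|_*\le\gamma\|U_{k-1}\|_*+\gamma\|U_k\|_*.$$
For small $T$, this gives $\|U_k\|_*\le\rho^{1/(2H)}\|U_{k-1}\|_*$. Hence $Q_k$ converges. The limiting policy is fully mixed, and is a fixed point by continuity.

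Since $\|U_K\|_*=O(1)$ and $\|U\|\le\rho^{-1}\|U\|_*$, Lemma 2(i) gives, for small $T$,
$$\|\pi_k^T-\pi_\infty^T\|\le\rho^{-2+(k-K)/(2H)}.$$
For $k-K\ge8H$, this is at most $\rho^{(k-K)/(4H)}$. For $0\le k-K<8H$, both policies are within $4L\sqrt\rho/T$ of $\pi_*$. Decreasing $c$ gives the stated rate.

**Almost every return function.** A tie between $a$ and $b$ at $h$ implies
$$\sum_{\tau\in h}\mathcal B_*(\tau|h)\big[V^{\pi_*}(\tau,a)-V^{\pi_*}(\tau,b)\big]=0.$$
For fixed $(\pi_*,\mathcal B_*,h,a,b)$, the left side is a linear form in $r$. These data range over a finite set that does not depend on $r$.

Suppose $(h,a)$ and $(h,b)$ lie in different $\Gamma$-orbits. Let $r(z)$ indicate whether $z$ uses a pair in the orbit of $(h,a)$. This function is $\Gamma$-invariant. A trajectory uses at most one pair at time $t(h)$, so the form equals $1$ on this function. Its kernel is therefore a proper subspace of the invariant return functions. Outside these finitely many kernels, every tie is symmetric. ∎

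### A.4 Proof of Theorem 4

We use the graph of Michel and Scott (2024). Begin with an edge $v_{0,1}v_{0,8}$ of weight $7$. For $i=1,\dots,n$, add:

- a path $v_{i,1},\dots,v_{i,8}$ with weights $8^i\cdot(7,5,5,3,3,1,1)$;
- edges from $v_{i-1,1}$ to $v_{i,2},v_{i,4},v_{i,6}$ with weights $8^i,-8^i,8^i$;
- edges from $v_{i-1,8}$ to $v_{i,3},v_{i,5},v_{i,7}$ with weights $1,-1,1$.

Finally, join $v_{n,1}$ to a vertex $v_*$ with weight $8^{n+1}$. Denote the weights by $X_{uv}$. The graph is bipartite by the parity of the second index, with $v_*$ counted as even.

Give each vertex a spin $s_v=\pm1$, fixing $s_{v_*}=1$. Call another vertex $u$ *unhappy* if its field $f(u)=\sum_vX_{uv}s_v$ has sign opposite to $s_u$. No such field is ever zero:

- At $v_{i,j}$ with $j$ even, the edge to its predecessor outweighs all its other edges.
- For $j\in\{3,5,7\}$, the field is an odd integer.
- At $v_{i,1}$, the field is an odd multiple of $8^{i+1}$, plus or minus $7\cdot8^i$.

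Reversing the spins on one side of the bipartition turns flips of unhappy vertices into improving Max-Cut moves. In these terms, Michel and Scott (Theorem 2.1 and its proof) show the following. If all free spins start at $-1$, then exactly one vertex is unhappy at each step until none is, and the flips form the sequence $\mathcal L_n$ given by
$$\mathcal L_0=v_{0,1},v_{0,8},\qquad \mathcal L_i=v_{i,1},v_{i,2},\mathcal L_{i-1},v_{i,3},v_{i,4},\mathcal L_{i-1},v_{i,5},v_{i,6},\mathcal L_{i-1},v_{i,7},v_{i,8}.$$
(They hold $v_*$ fixed with one additional heavy edge.) This sequence has length at least $2\cdot3^n$.

Now define the game. Chance picks a uniform edge $uv$, with $u$ odd, and tosses a fair coin. On heads, Alice observes $u$ and may continue, stop with return $0$, or quit with return $-1$. On tails, she observes only the coin and must continue. If she continues, Bob observes her action and $v$, but neither $u$ nor the coin. He chooses $s_v=\pm1$, with only $+1$ legal at $v_*$. The return is $2X_{uv}s_v$ on heads and $-X_{uv}s_v$ on tails. This game has $N=O(n)$, and every AOH is reached under every policy.

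Put $s_u=2\Pr[\text{continue}\mid u]-1$. Bob's value for $s_v$ is a positive multiple of $s_vf(v)$. Alice's value for continuing is a positive multiple of $f(u)$, and quitting is never optimal.

Under the uniform policy every $s_u$ is $-1/3$, so at level 1 Bob chooses $-1$ at every free vertex. From then on, each player's update sets the spins on that player's side to the signs of their fields. This follows $\mathcal L_n$, with at most two flips per level, and stops only at its end. At least $3^n$ levels are needed. ∎

### A.5 Proof of Theorem 5

The game has three parts. The first amplifies an exponentially small bias. For suitable $T$, it leaves the second near an unstable mixed equilibrium. The second then supplies stakes of order $T$ to the signaling game of Section 5.

**The game.** A referee chooses $j\in\{0,1,2\}$. If $j=2$, Alice and Bob play the signaling game, whose outcome we denote by $R$. If $j\ge1$, two further agents choose $u$ and then $v$ in $\{\pm1\}$. In all cases, three more agents then choose $x\in\{\pm1\}$, $y\in\{\pm1\}$ and $\zeta\in\{0,1\}$, in that order. These last five agents observe only that they are asked to move. Null moves keep the times aligned.

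With $\kappa=\operatorname{artanh}(1/2)$, put
$$F_0=xy+\zeta(x-\tfrac14),\qquad F_1=\zeta(u-\tfrac12)(v-\tfrac12)+(1-\zeta)uy,\qquad F_2=\zeta(v-\tfrac12)R/\kappa.$$
The return is $F_j-dj$, where $d=2+2\max|F_j|$ and the maximum is over all $j$ and all outcomes.

**The recursion.** Let $\beta=1/T$ be large, and let $x_k,y_k,\zeta_k,u_k,v_k$ be the mean actions at level $k$. They are continuous in $\beta$.

From level 1 on, the referee chooses $j+1$ at most $e^{-2\beta}$ times as often as $j$. So for $k\ge2$, up to probability $O(e^{-2\beta})$, the agents choosing $x,y,\zeta$ believe that $j=0$, and those choosing $u,v$ believe that $j=1$. Therefore
$$\begin{aligned}
\zeta_k&=\operatorname{sig}\big(\beta(x_{k-1}-\tfrac14)+\varepsilon\big),\\
y_k&=\tanh(\beta x_{k-1}+\varepsilon),\\
x_k&=\tanh\big(\beta(y_k+\zeta_k)+\varepsilon\big),\\
v_k&=\tanh\big(\beta\zeta_k(u_{k-1}-\tfrac12)+\varepsilon\big),\\
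u_k&=\tanh\big(\beta\zeta_k(v_k-\tfrac12)+\beta(1-\zeta_k)y_k+\varepsilon\big),
\end{aligned}$$
where each $\varepsilon$ is a possibly different number with $|\varepsilon|\le e^{-\beta}$. Alice and Bob perform exactly the update of Section 5, with
$$\alpha_k=\beta\zeta_k(v_k-\tfrac12)/\kappa.$$

**Part (a).** At level 1, the advantage of $\zeta=1$ over $\zeta=0$ is $\frac13\big(-\frac14+\frac14-\mathbb E_{\pi_0}[R]/(2\kappa)\big)<0$. Also $y_1=0$ and $x_1=\tanh(\beta\zeta_1/3)$. So $x_1$ is positive and exponentially small in $\beta$. By induction through the recursion, $x_k$ is exponentially small for each fixed $k$. Thus $\bar\pi_k$ chooses $x$ uniformly at every level.

Now fix a large $\beta$. Whenever $x_{k-1}\ge0$ and $k\ge2$, we have $\zeta_k\ge e^{-\beta/4}/3$. This gives $x_2\ge e^{-\beta/4}$ and, inductively for $k\ge2$,
$$x_{k+1}\ge\tanh\big(\beta\tanh(\beta x_k/2)\big)\ge\min\{\beta x_k,\,0.9\}. \tag{13}$$
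So $x_k\ge0.9$ for all $k\ge2+\beta/(4\log\beta)$, which proves (a).

**Part (b).** Take a large $\beta_0$, and choose $m\ge3$ such that $x_m\ge0.9$ at $\beta_0$. Since $x_m\to0$ as $\beta\to\infty$, there is a compact interval $I\subset[\beta_0,\infty)$ on which $x_m\in[0.3,0.7]$, with both extreme values attained. Below, $o(1)$ refers to $\beta_0\to\infty$, uniformly over $\beta\in I$ and over levels.

On $I$, inequality (13) gives $x_{m-1}\le0.7/\beta$, and $x_k\ge0.3$ for all $k\ge m$. Hence $\zeta_m\le e^{-\beta/5}$, while $1-\zeta_k\le e^{-\beta/25}$ for $k>m$. It follows that $u_m=x_m+o(1)$ and $\alpha_m=o(1)$. Moreover, the sequence
$$(\xi_0,\xi_1,\xi_2,\xi_3,\dots)=(u_m,v_{m+1},u_{m+1},v_{m+2},\dots)$$
satisfies
$$\xi_{n+1}=\tanh\big(\beta(\xi_n-\tfrac12)+o(1)\big). \tag{14}$$

Consider the set of $\beta\in I$ for which some $\xi_n>0.6$, and the set for which some $\xi_n<0.4$. Both are relatively open by continuity. Both are nonempty, because $\xi_0=x_m+o(1)$. They are disjoint, because by (14) either inequality persists once it holds. Since $I$ is connected, some $\beta\in I$ lies in neither set.

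For this $\beta$, every $\xi_n$ lies in $[0.4,0.6]$. Inverting (14) gives
$$\beta(\xi_n-\tfrac12)=\operatorname{artanh}\xi_{n+1}+o(1).$$
The right side is bounded, so $\xi_n=\frac12+O(1/\beta)$ for all $n$. Substituting this back gives $\beta(\xi_n-\frac12)=\kappa+o(1)$. Therefore $\alpha_k\in[0.99,1.01]$ for all $k>m$.

At level $m$, Alice continues with a small prize with probability $\frac12+o(1)\ge0.4$, because $\alpha_m=o(1)$. By (5), this probability then alternates forever between at most $0.03$ and at least $0.5$. As $\beta_0$ can be arbitrarily large, (b) follows. ∎
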